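# The Exact Performance of the Greedy Strategy in Finite-Horizon Task Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task assignment problem of string optimization, with horizon $K$, any number of subtasks, and stage-dependent success probabilities in an interval $[L,U]$. Earlier work gives sufficient conditions on $L$ and $U$ for the greedy strategy to achieve the factor $1-(1-1/K)^K$. Here, we determine the worst-case factor itself. For all parameter values, it is given by a linear program of size $O(K^2)$. For $L=0$ and even $K$, it equals $\frac12\big(1+(1-U)^{K/2}\big)$. For $K\ge50$, we find it explicitly whenever it is below $2/3$, and we also find its exact rate of convergence to $1$ for fixed $0<L<U<1$. As an application, we obtain necessary and sufficient conditions for the classical factor.

## I. Introduction

Many sequential decision problems ask us to employ one agent at each stage so as to accomplish as many subtasks as possible. Let $\mathbb A$ be a finite set of agents. If agent $a$ is employed at stage $j$, it accomplishes subtask $i\in\{1,\dots,n\}$ with probability $p_i^j(a)$, independently of other stages. The problem is to choose a string of at most $K$ agents that maximizes

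$$
f((a_1,\dots,a_k))=\frac1n\sum_{i=1}^n\Big(1-\prod_{j=1}^k\big(1-p_i^j(a_j)\big)\Big).\tag{1}
$$

An optimal string is hard to compute in general, whereas the greedy strategy only maximizes the gain at the current stage. Problem (1) is a standard example in the comparison of the two [1]–[3]. In particular, Liu, Chong, and Pezeshki [1] assume that all probabilities lie in an interval $[L,U]$. Using $K$-submodularity and $K$-GO-concavity, they show that $L\ge1/2$ suffices for the factor $1-(1-1/K)^K$.

That calculation is carried out for $n=1$, where the greedy strategy is in fact optimal. Any loss comes from competition between subtasks. This suggests a question: given only $K$, $L$, and $U$, exactly how much can the greedy strategy lose?

In this paper, we answer the question by a small linear program, which we then solve explicitly in three regimes. One consequence is that the condition $L\ge1/2$ can be replaced by

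$$L\ge 1-2^{1/K}(1-1/K)\approx 0.307/K,$$

and by no weaker condition on $L$ alone. Another is that *small* success probabilities also guarantee the classical factor. For $K\ge50$, we describe all pairs $(L,U)$ for which it holds.

## II. Review of Related Work

### A. Strings and Notation

Throughout, $K\ge2$ and $0\le L<U<1$. We write $O_K=(o_1,\dots,o_K)$ for an optimal string. A string $G_K=(g_1,\dots,g_K)$ is *greedy* if each $g_j$ maximizes $f((g_1,\dots,g_{j-1},a))$ over $a\in\mathbb A$. Define

$$\alpha(K,L,U)=\inf f(G_K)/f(O_K).$$

The infimum is over all instances with $p_i^j(a)\in[L,U]$ and $f(O_K)>0$, and over all their greedy strings. We abbreviate it to $\alpha$, and put

$$
q=\frac{1-U}{1-L},\qquad \delta=1-q,\qquad \theta=\frac{\delta}{q},\qquad Q=(1-L)^K,\qquad b=1-Q .
$$

Every string of length $K$ has value at least $b$.

Following [1], $f$ is *$K$-submodular* if, on strings of length at most $K$, the gain from appending an agent is nonnegative and does not increase when the preceding string is extended. This holds if every $p_i^j(a)$ is nonincreasing in $j$. We do not assume it.

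### B. Bounds for the Greedy Strategy

If the probabilities do not depend on the stage, the factor $1-(1-1/K)^K$ follows from Nemhauser *et al.* [4]. In general, (1) is a monotone submodular function of stage–agent pairs, maximized over a partition matroid. The analysis of the locally greedy algorithm by Fisher *et al.* then gives the first result below.

**Theorem 1** ([5]). *Every greedy string satisfies $f(G_K)\ge\frac12 f(O_K)$.*

**Theorem 2** ([1]). *If $n=1$ and $L\ge1/2$, then $f(G_K)\ge(1-(1-1/K)^K)f(O_K)$.*

The earlier condition of Zhang *et al.* [3] is that $L\ge(1-L)U$ and $p_1^1(g_1)\ge1-q^K$. For greedy maximization over a matroid, Conforti and Cornuéjols [6] improve $1/2$ to $1/(1+\chi)$, where $\chi$ is the total curvature. More recently, Van Over *et al.* [7] give a computable bound, which for $K$-submodular instances of (1) reads $f(O_K)\le Kf((g_1))$. We compare with these bounds in Section IV.

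Our starting point is to classify subtasks by how two solutions use them, and then to apply linear programming duality. This idea is used by Paccagnan *et al.* [8] for the price of anarchy, and by Konda *et al.* [9] for greedy algorithms in resource allocation games. Our contribution is to compress and solve the program that arises at a fixed horizon with probabilities in $[L,U]$.

## III. Main Results

We begin with some definitions. A *type* is a pair $(x,y)\in\{0,1\}^K\times\{0,1\}^K$. It describes a subtask whose success probability at stage $j$ is $L+(U-L)x_j$ under the greedy string and $L+(U-L)y_j$ under a competing string. Stage $j$ is a *hit* if $y_j=1$ and a *miss* otherwise, and $h$ denotes the number of hits. Let

$$
r_j=\prod_{i\le j}(1-\delta x_i),\qquad D_j=r_{j-1}(x_j-y_j),
$$

$$
F_G=1-Qr_K,\qquad F_O=1-Q\prod_{j\le K}(1-\delta y_j)=1-Qq^h .
$$

A probability distribution on types is *admissible* if $\mathbb E D_j\ge0$ for all $j$. We often specify distributions by unnormalized weights.

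**Lemma 1.** *Every instance and greedy string yield an admissible distribution with $\mathbb EF_G=f(G_K)$ and $\mathbb EF_O=f(O_K)$. Conversely, for every admissible distribution and every $\zeta>0$, some instance has a unique greedy string, with $f(G_K)\le\mathbb EF_G+\zeta$ and $f(O_K)\ge\mathbb EF_O-\zeta$.*

*Proof.* Choose a subtask $i$ uniformly, and set

$$x_j=\frac{p_i^j(g_j)-L}{U-L},\qquad y_j=\frac{p_i^j(o_j)-L}{U-L}.$$

Because $1-p_i^j(g_j)=(1-L)(1-\delta x_j)$, and likewise for $o_j$, the product formulas give $\mathbb EF_G=f(G_K)$ and $\mathbb EF_O=f(O_K)$. The advantage of $g_j$ over $o_j$ at stage $j$ of the greedy run is $(1-L)^{j-1}(U-L)\,\mathbb ED_j$, so $\mathbb ED_j\ge0$. Now round the $2K$ coordinates independently to $\{0,1\}$, preserving their means. These expectations do not change, because each expression is affine in each coordinate.

Conversely, add a small weight on the type $x\equiv1$, $y\equiv0$, so that every $\mathbb ED_j$ is positive. Approximate the weights by rationals and create subtasks in those proportions. Give one agent the probabilities $L+(U-L)x_j$, a second agent the probabilities $L+(U-L)y_j$, and any others the probability $L$. The greedy strategy always employs the first agent, and the optimum is at least the value of always employing the second. ∎

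Our lower bounds use multipliers $\lambda_1,\dots,\lambda_K\ge0$ and a number $\kappa$. For a given type, define

$$
V_K=\kappa,\qquad V_{j-1}=(1-\delta x_j)V_j+\delta\lambda_j(x_j-y_j).\tag{2}
$$

Then $V_0=\kappa r_K+\delta\sum_j\lambda_jD_j$. Suppose that, for some $c$,

$$
1-q^h\le c+\kappa-V_0\quad\text{for every type.}\tag{3}
$$

Taking expectations and multiplying by $Q$ gives

$$
f(O_K)-b\le Qc+\kappa\,(f(G_K)-b).\tag{4}
$$

In particular, (3) with $c=(\kappa-1)b/Q$ implies $f(O_K)\le\kappa f(G_K)$.

**Theorem 3.** *The number $1/\alpha$ is the minimum of $\kappa$ over $\kappa$, $\lambda_j\ge0$, and $W_{j,h}$, subject to $W_{K,0}=\kappa$ and*

$$
\begin{aligned}
W_{j-1,h+y}&\ge(1-\delta x)W_{j,h}+\delta\lambda_j(x-y)&&(1\le j\le K,\ 0\le h\le K-j,\ x,y\in\{0,1\}),\\
Q\,(W_{0,h}-q^h)&\le\kappa-1&&(0\le h\le K).
\end{aligned}
$$

*Proof.* By Lemma 1 and Theorem 1, $1/\alpha$ is the finite maximum of $\sum\pi F_O$ over weights $\pi\ge0$ on types with $\sum\pi F_G=1$ and $\sum\pi D_j\ge0$ for all $j$. By duality, it is the least $\kappa$ for which some $\lambda\ge0$ satisfies

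$$F_O\le\kappa F_G-Q\delta\sum_j\lambda_jD_j$$

for every type. This inequality is the same as $Q(V_0-q^h)\le\kappa-1$.

Given such a $\lambda$, let $W_{j,h}$ be the largest $V_j$ among types with $h$ hits after stage $j$. These values are feasible. Conversely, because $1-\delta x>0$, backward induction shows that any feasible $W_{j,h}$ is at least that largest value. ∎

Next, we construct the instances that will turn out to be extremal. For integers $1\le m\le K$ and $d\ge1$, let

$$
R(m,d)=\frac{\delta d\,(1-Qq^K)+(1-q^m)(1-Q)}{\delta d\,(1-Qq^{K-m})+(1-q^m)(1-Qq^d)} .
$$

**Lemma 2.** *If $\delta d\le1-q^m$, then $\alpha\le R(m,d)$.*

*Proof.* We use two classes of subtasks. The first has weight $\delta d$, has $x\equiv1$, and has hits exactly at the stages $j>m$.

The second has weight $1-q^m$ and $x\equiv0$. We assign its hits by the wrap-around rule of [10]. Identify the class with a circle of length $1-q^m$, and lay half-open arcs of lengths $\delta d\,q^{j-1}$, $j=1,\dots,m$, end to end. The points of arc $j$ have a hit at stage $j$. No arc is longer than the circle, and their total length is $d(1-q^m)$, so every point has exactly $d$ hits.

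Thus $\mathbb ED_j=0$ for all $j$, and $\mathbb EF_G/\mathbb EF_O=R(m,d)$. ∎

In this instance, the greedy strategy works on the first class throughout. Its competitor spreads the first $m$ stages over the second class and attends to the first class afterward.

The matching lower bounds come from one choice of multipliers. Fix $0<\nu<\kappa$, and let

$$\lambda_j=\max\{\nu,\ \kappa q^{K-j}\}.$$

Put $k=\kappa/\nu$ and $\varepsilon_i=kq^i-1$, and let $\ell\ge1$ be the least integer with $kq^\ell\le1$. For $v>0$ and $0\le s\le\ell$, define

$$
H(v)=\max_{i=0,1,2,\dots}(v-\delta\nu i)\,q^{-i},\qquad v_s=\kappa(1-q^s+q^\ell),\qquad C_s=q^{K-\ell}H(v_s).
$$

The function $H$ is increasing and convex, and $H(v)\ge v$. Moreover,

$$
H(v)=v\quad(v\le\nu),\qquad H(v+\delta\nu)=H(v)/q\quad(v\ge q\nu).\tag{5}
$$

The first identity holds because term $i+1$ is at most term $i$ when $v-\delta\nu i\le\nu$. The second holds because $H(v+\delta\nu)=\max\{v+\delta\nu,H(v)/q\}$ and $v+\delta\nu\le v/q$. In particular, $C_0=\kappa q^K$.

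**Lemma 3.** *Inequality (3) holds if, for some $\omega$,*

*(a) $1-q^h\le c+\delta\nu h$ for all integers $h\ge0$;*

*(b) $1+\nu-\kappa(1-q^K)-q^h-\nu q^t+\omega(K-h-t)\le c$ for all integers $h,t\ge0$ with $h+t\le K$;*

*(c) $C_{s+1}-C_s\le\omega$ for $0\le s<\ell$.*

*Proof.* Fix $y$, and let $W_j$ be the maximum of $V_j$ over $x$. By (2), $W_K=\kappa$ and

$$
W_{j-1}=\begin{cases}W_j-\delta\min\{W_j,\lambda_j\}&\text{at a hit,}\\ W_j+\delta\max\{\lambda_j-W_j,0\}&\text{at a miss.}\end{cases}
$$

We must show that $W_0-q^h\le\kappa-1+c$. By (a), this holds whenever

$$W_0\le\kappa-\delta\nu h.\tag{6}$$

Because $W_{j-1}\ge qW_j$, we have $W_j\ge\kappa q^{K-j}$. Hence, at stages $j>K-\ell$, a miss changes nothing and a hit subtracts $\delta\kappa q^{K-j}\ge\delta\nu$. If $\ell>K$, this proves (6). Otherwise, let $s$ be the number of misses among these $\ell$ stages. Then

$$W_{K-\ell}\le\kappa-\delta\kappa\sum_{i=s}^{\ell-1}q^i=v_s .$$

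At the remaining stages $\lambda_j=\nu$. There, hits and misses act by the increasing maps

$$S(v)=\max\{qv,\,v-\delta\nu\},\qquad T(v)=\max\{v,\,qv+\delta\nu\},$$

respectively. We claim that $S(T(v))\le T(S(v))$. For $v\ge\nu$, this follows from $T(v)=v$. For $v<\nu$, the two sides are $q^2v+q\delta\nu$ and $q^2v+\delta\nu$. Therefore, if these stages contain $h'$ hits and $t$ misses,

$$W_0\le T^t(\bar v),\qquad\text{where }\bar v=S^{h'}(W_{K-\ell}).$$

If $\bar v\ge\nu$, each application of $S$ has subtracted $\delta\nu$, and $T$ fixes $\bar v$. Thus (6) holds.

If $\bar v<\nu$, then $T^t(\bar v)=\nu-\nu q^t+q^t\bar v$. By (5), $H(S(v))=qH(v)$ for all $v>0$, so $\bar v\le q^{h'}H(v_s)$. Because $h'+t=K-\ell$, condition (c) gives

$$W_0\le\nu-\nu q^t+C_s\le\nu-\nu q^t+\kappa q^K+\omega s .$$

Since $s=K-h-t$, condition (b) completes the proof. ∎

To check condition (c), let $\psi$ be the piecewise linear function on $[0,\infty)$ with $\psi(i)=q^{-i}$ at the integers. It satisfies $\psi(1+t)=(1+\theta)\psi(t)$. Because $0\le\psi'\le\theta\psi$, it also satisfies $\psi(t)\le e^{\theta t}$ and $\psi(t)-1\le\theta t\,\psi(t)$.

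**Lemma 4.** *For $0\le s<\ell$,*

$$
C_{s+1}-C_s\le C_s\big(\psi(1+\varepsilon_s)-1\big)\le\theta\kappa q^K\,k\prod_{i=0}^s\psi(\varepsilon_i).
$$

*Proof.* By (5) and convexity, $H(v+\delta\nu t)\le\psi(t)H(v)$ for $v\ge q\nu$ and $t\ge0$. We have $v_s\ge v_0>q\nu$ and $v_{s+1}-v_s=\delta\nu(1+\varepsilon_s)$. This gives the first inequality and, by iteration,

$$C_s\le\kappa q^{K-s}\prod_{i<s}\psi(\varepsilon_i).$$

The second inequality now follows from

$$\psi(1+\varepsilon_s)-1=\theta\psi(\varepsilon_s)+\psi(\varepsilon_s)-1\le\theta(1+\varepsilon_s)\psi(\varepsilon_s)=\theta kq^s\psi(\varepsilon_s).\qquad∎$$

The following theorem gives the exact factor for the gain over the baseline $b$.

**Theorem 4.** *If $K$ is even, then every greedy string satisfies*

$$f(G_K)-b\ \ge\ \frac{1+q^{K/2}}2\,\big(f(O_K)-b\big),$$

*and the factor is best possible for every $L$ and $U$. In particular,*

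$$\alpha(K,0,U)=\frac{1+(1-U)^{K/2}}2 .$$

*Proof.* Let $z=q^{K/2}$. The distribution of Lemma 2 with $m=K/2$ and $d=1$ has

$$\frac{\mathbb EF_G-b}{\mathbb EF_O-b}=\frac{1-z^2}{2(1-z)}=\frac{1+z}2,$$

which proves sharpness by Lemma 1.

For the inequality, we use (4) and Lemma 3 with

$$\nu=1,\qquad c=0,\qquad \kappa=\frac2{1+z},\qquad \omega=\theta z.$$

Condition (a) is Bernoulli's inequality. The same inequality gives $q^h\ge z+\theta z(K/2-h)$ for every integer $h$. Adding this to its counterpart for $t$ gives (b). For (c), write $\varepsilon=\varepsilon_0=\kappa-1\in(0,1)$, and note that $\kappa z=1-\varepsilon$.

If $K=2$, then $\ell=1$, $v_1=\kappa$, and $q\le\kappa-\delta\le1$. By (5), $C_1=\kappa-\delta$, so

$$C_1-C_0=\kappa(1-q^2)-\delta=\delta=\omega.$$

Let $K\ge4$. Then $\varepsilon\ge(1-q^2)/(1+q^2)\ge\delta$. The first bound of Lemma 4 gives

$$C_1-C_0\le\theta z(1-\varepsilon)(1+\varepsilon/q)=\theta z\big(1-\varepsilon(\varepsilon-\delta)/q\big)\le\omega .$$

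For $1\le i\le s<\ell$, we have $\varepsilon_{i-1}-\varepsilon_i=\theta(1+\varepsilon_i)\ge\theta$, so $\varepsilon_i\le\varepsilon-i\theta$. Hence

$$\theta\sum_{i=0}^s\varepsilon_i\le(s+1)\Big(\theta\varepsilon-\frac{s\theta^2}2\Big)\le\frac{s+1}{2s}\,\varepsilon^2\le\varepsilon^2 .$$

The second bound of Lemma 4 now gives $C_{s+1}-C_s\le\theta z(1-\varepsilon^2)e^{\varepsilon^2}\le\omega$. ∎

When $L>0$, the ordinary ratio also counts the baseline, and values $d>1$ become relevant.

**Theorem 5.** *If $K\ge50$, then for all $L$ and $U$,*

$$\min\Big\{\alpha,\ \frac23\Big\}=\min\Big\{\min_{1\le d\le m\le K}R(m,d),\ \frac23\Big\}.$$

*Proof.* Subtracting the denominator of $R(m,d)$ from its numerator shows that $R(m,d)\ge1$ exactly when $\delta d\,q^{K-m}\ge1-q^d$. This holds for $m=K$ and for $d\ge1/(\delta q^K)$, but not for $m=d=1$. Hence the minimum $\rho$ of $R$ over all $1\le m\le K$ and $d\ge1$ exists, is continuous in $(L,U)$, and is attained at some $(m,d)$ with $m<K$.

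Suppose first that $\rho\le2/3$. We show that $\alpha\ge\rho$ and $\delta d\le1-q^m$. Lemma 2 then gives $\alpha=\rho$, and $1-q^m\le\delta m$ gives $d\le m$.

*Step 1: conditions (a) and (b).* Let $\kappa=1/\rho\ge3/2$ and $c=(\kappa-1)b/Q$. The inequality $R(m',d')\ge\rho$ rearranges to

$$\frac{1-q^{d'}-c}{\delta d'}\le\frac{\kappa(1-q^K)+c-1+q^{K-m'}}{1-q^{m'}} .$$

Let $\nu>0$ be the common value of the two sides at $(m,d)$. Taking $m'=m$, and using $c\ge0$ for $h=0$, we obtain (a), with equality at $h=d$. Comparing with $h=d\pm1$ gives

$$q^d\le\nu\le q^{d-1}.\tag{7}$$

In particular, $\nu\le1<\kappa$. Taking $d'=d$ instead, we obtain

$$(1-q^{K-m'})+\nu(1-q^{m'})\le\kappa(1-q^K)+c,\quad\text{with equality at }m'=m.\tag{8}$$

This inequality also holds at $m'=0$. Comparing $m$ with $m\pm1$ shows that each of $q^{K-m}$ and $\nu q^m$ is at least $q$ times the other.

Set $\omega=\theta\min\{q^{K-m},\nu q^m\}$. Then $\omega$ lies in both $[\delta q^{K-m},\theta q^{K-m}]$ and $[\delta\nu q^m,\theta\nu q^m]$. By convexity, for all integers $h$ and $t$,

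$$q^h\ge q^{K-m}+\omega(K-m-h),\qquad \nu q^t\ge\nu q^m+\omega(m-t).$$

Together with (8), these give (b).

*Step 2: reduction of condition (c).* Let $w=\sqrt{q^K/\nu}$. The geometric mean of $q^{K-m}$ and $\nu q^m$ is $\nu w$, so

$$\omega\ge\theta\sqrt q\,\nu w,\qquad q^m\le w/\sqrt q.\tag{9}$$

Because $\theta=(\varepsilon_{i-1}-\varepsilon_i)/(1+\varepsilon_i)$, we have, for $s<\ell$,

$$\theta\sum_{i=1}^s\varepsilon_i\le\int_0^{k-1}\frac{t}{1+t}\,dt=k-1-\ln k .$$

Lemma 4 therefore gives $C_{s+1}-C_s\le\theta\kappa\nu w^2e^{k-1}\psi(k-1)$. Thus (c) follows from

$$\kappa w\,e^{k-1}\psi(k-1)\le\sqrt q.\tag{10}$$

*Step 3: estimates.* Let $\sigma=-\ln\nu$. We claim that

$$1-c=q^d+\delta\nu d\le\nu(1+\sigma).$$

As functions of $\nu$, the middle expression is affine and the last is concave. The inequality holds at both endpoints of (7) because $\delta\le-\ln q$, which proves the claim.

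We now use the equality in (8) three times. First, its left side is at most $(1+\nu)(1-q^K)$, so

$$\kappa\le1+\nu-c\le e^{-\sigma}(2+\sigma).$$

The last expression is decreasing in $\sigma\ge0$ and is below $3/2$ at $\sigma=0.53$. Hence $\sigma<0.53$ and $k\le2+\sigma<2.53$.

Second, the left side is at most $2(1-q^{K/2})$. Thus $\kappa q^{K/2}\le2-\kappa\le1/2$, and so $\kappa w\le e^{\sigma/2}/2<1$.

Third, the left side is at most $1+\nu-2\nu w$, so $k-\kappa w^2\le2+\sigma-2w$. Multiplying by $\kappa$ and using $\sigma\le k/\kappa-1$ gives

$$(1-\kappa w)^2\ge(\kappa-1)(k-1).$$

With $u=1-\kappa w$, we conclude that $u\ge1/2$, $k-1\le2u^2$, and $w\le1/3$. Also, $\delta(d-1)\le\sigma$ by (7).

*Step 4: two cases.* Suppose $q\ge8/9$, so that $\theta\le1/8$. The left side of (10) is at most $(1-u)e^{9u^2/4}$. On $[1/2,1]$, this is largest at $u=2/3$, where it equals $e/3<\sqrt{8/9}$. Thus (10) holds. By (9),

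$$\delta d+q^m\le0.53+\frac19+\frac1{\sqrt8}<1 .$$

Suppose $q<8/9$. We have $\kappa w\le kq^{25}$, $ke^{k-1}<12$, and $\psi(k-1)\le q^{-2}$. Since $12\,(8/9)^{22.5}<1$, (10) holds. If $d=1$, then $\delta d\le1-q^m$ is immediate. If $d=2$, then (7) gives $\delta d\le2(1-e^{-\sigma})<0.83$. If $d\ge3$, then $\delta d\le3\sigma/2<0.8$. In these last two cases, $\delta d\le1-q^m$ follows from $q^m\le e^{\sigma/2}q^{24.5}<0.1$.

By Lemma 3, this settles the case $\rho\le2/3$.

Finally, suppose $\rho>2/3$. At $L=0$, we have $R(1,1)\to1/2$ as $U\to1$. By continuity, some interval containing $[L,U]$ has $\rho=2/3$, and hence has worst-case ratio $2/3$. Shrinking the interval cannot lower that ratio, so $\alpha\ge2/3$. ∎

Our last theorem treats long horizons with a fixed interval. Let

$$\gamma(q)=\max_{d=1,2,\dots}\frac{1-q^d}{1+\delta d}.$$

**Theorem 6.** *For all $K$, $L$, and $U$,*

$$\alpha\ \ge\ \min_{d\ge1}\frac{\delta d+1-Q}{\delta d+1-Qq^d}\ \ge\ 1-\frac{(1-L)^K}2 .\tag{11}$$

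*For fixed $0<L<U<1$ and $K\to\infty$,*

$$1-\alpha=\big(\gamma(q)+o(1)\big)(1-L)^K .$$

*Proof.* Let $1/\kappa$ be the minimum in (11), and put $\nu=(\kappa-1)/Q$ and $c=\nu b$. Then $\kappa-\nu=1-c$, and the definition of $\kappa$ gives $1-q^h\le c+\delta\nu h$ for all $h\ge0$. This time, take every $\lambda_j$ equal to $\nu$. Because $\delta\sum_jr_{j-1}x_j=1-r_K$ and $r_{j-1}\ge r_K$,

$$c+\kappa-V_0\ge(1-r_K)+r_K(c+\delta\nu h)\ge1-q^h .$$

This is (3), so the first inequality in (11) holds.

With $\xi=1-q^d\le\min\{1,\delta d\}$, the $d$th fraction in (11) equals $1-Q\xi/(\delta d+b+Q\xi)$. The denominator here is at least $2\xi$, which gives the second inequality. It is also at least $(1-Q)(1+\delta d)$, so $1-\alpha\le\gamma(q)Q/(1-Q)$.

For the reverse estimate, let $d$ attain $\gamma(q)$, and let $m=\lfloor K/(d+1)\rfloor$. We use two families of types.

- For $i=0,\dots,d-1$, put weight $\delta$ on the type with $x_j=1$ exactly for $j>im$ and $y_j=1$ exactly for $j>dm$.
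- For $t=1,\dots,m$, put weight $\delta q^{t-1}$ on the type with $x\equiv0$ and hits at $t,\,m+t,\dots,(d-1)m+t$.

At stage $j=im+t\le dm$, the contributions of the types indexed by $i$ and $t$ to $\mathbb ED_j$ cancel, and all other contributions are nonnegative. After stage $dm$, every $D_j$ is zero. The distribution is therefore admissible. The weighted sum of $F_O$ is at most $1+\delta d$, and that of $F_O-F_G$ is at least

$$Q\big[(1-q^m)(1-q^d)-\delta d\,q^m\big].$$

Since $m\to\infty$, we obtain $1-\alpha\ge(\gamma(q)-o(1))Q$. ∎

*Remarks*

- The instances of Lemma 2 with $d=1$ and $m<K$ can be made $K$-submodular, using at most $K$ agents. Give agent $0$ probability $U$ on the first class at all stages. Give agent $j\in\{1,\dots,m\}$ probability $U$ on arc $j$ at stages $1,\dots,j$. Let all other probabilities be $L$. The probabilities are then nonincreasing in the stage, and agent $0$ remains a greedy choice. Thus $K$-submodularity does not improve Theorem 4.
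- Appending a stage with zero probabilities shows that $\alpha(K,0,U)$ is nonincreasing in $K$. For odd $K$, it lies between the values that Theorem 4 gives for $K+1$ and $K-1$.
- The constants $50$ and $2/3$ are not optimized, but Theorem 5 needs some restriction on $K$. For $K=3$ and $L=0$, put weights $1,1,2$ on the types $(111,001)$, $(100,010)$, $(000,100)$. This distribution is admissible. Its ratio is $(2+q+q^2)/4$, which is smaller than $\min R=(1+q+q^2)/(2+q)$.

## IV. Applications

### A. Parameter Values for the Classical Factor

Write $\beta_K=1-(1-1/K)^K$. For $K\ge50$ we have $\beta_K<2/3$. By Theorem 5, the greedy strategy achieves the factor $\beta_K$ on all instances with probabilities in $[L,U]$ **if and only if**

$$R(m,d)\ge\beta_K\qquad\text{for all }1\le d\le m\le K .$$

For smaller $K$, Theorem 3 decides the question. Two cases have simple answers.

First, suppose that only $L$ is known. As $U\to1$, we have $R(1,1)\to1-Q/2$. Lemma 2 and (11) then give

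$$\inf_U\alpha(K,L,U)=1-\tfrac12(1-L)^K$$

for every $K\ge2$. Hence the factor $\beta_K$ holds for all $U$ if and only if

$$L\ge1-2^{1/K}\Big(1-\frac1K\Big)=\frac{1-\ln2+o(1)}K .$$

Second, suppose that only $U$ is known and $K$ is even. By Theorem 4, the factor $\beta_K$ holds if and only if

$$(1-U)^{K/2}\ge1-2(1-1/K)^K .$$

The largest such $U$ is asymptotic to $-2\ln(1-2/e)/K\approx2.66/K$.

**Remark 1.** For $K=10$, the condition of [1] is $L\ge0.5$, whereas the exact threshold is about $0.0354$. The latter applies to any number of subtasks.

### B. Coverage with Weak Sensors

Suppose that $K$ possibly different sensors are placed in a fixed order. Each placement detects an event at any given point with probability at most $U$. The average detection probability is then (1) with $L=0$. For even $K$, Theorem 4 guarantees the factor $\frac12(1+(1-U)^{K/2})$, which is $1-KU/4$ to first order in $KU$.

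On the $K$-submodular extremal instance described in the Remarks, the total curvature is at least $1-(1-U)^{K-1}$. The curvature factor of [6] is therefore at most $1/(2-(1-U)^{K-1})$. On the same instance, the bound of [7] gives $(1-(1-U)^K)/(KU)$.

**Remark 2.** For $K=20$ and $U=0.05$, these two expressions are about $0.616$ and $0.642$. The exact worst-case factor is about $0.799$.

## V. Conclusion

We studied the greedy strategy for the task assignment problem (1) when only the horizon and the range of the success probabilities are known. We expressed its worst-case factor through a linear program of size $O(K^2)$. We then evaluated the factor for $L=0$ and even $K$, for $K\ge50$ whenever it is below $2/3$, and asymptotically for long horizons. These results replace the sufficient conditions of [1] and [3] by exact ones. For the remaining parameter values, the linear program gives the factor, but we do not have a closed form.
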